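\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{conjecture}{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\out}{\operatorname{out}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\Levy}{L\'evy}
\newcommand{\LK}{L\'evy-Khintchine}
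\newcommand{\LevyTower}{\textsf{L\'evy-Tower}}
\newcommand{\Linearizer}{\textsf{Linearizer}}

\title{A Converse to the \LK{} Construction of Streaming Sketches\\ via the Linearization of Commutative Monoids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pettie and Wang showed how to turn any \Levy{} process on $\R^d$ into a sketch for the moment $\psi(\x)=\sum_{v\in[n]}\psi(\x(v))$ of its characteristic exponent $\psi$. The size of the sketch does not depend on $d$. Their streaming model, however, allows an arbitrary commutative monoid, and the state of a mergeable sketch may live in another one. We ask whether some commutative monoid can sketch a moment that no \Levy{} process explains. Up to polynomial factors, none can. Our results are as follows.
\begin{itemize}
\item[I.] \emph{Mergeable sketches can be linearized.} The sum of any multiset of elements of a commutative monoid of size $2^s$ can be computed exactly with an expected $O(s^6)$ adaptive linear queries to the vector of multiplicities. Hence every order-independent, insertion-only algorithm that uses $s$ bits can be made to support deletions, with $\poly(s,\log L)$ passes and bits, where $L$ bounds the size of the final multiset. One pass can require exponentially more space.
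\item[II.] \emph{\Levy{} processes are complete for moments.} Suppose an $s$-bit mergeable sketch $K$-approximates the $f$-moment on insertion-only streams, where $f$ is defined on a set of polynomially bounded vectors in $\N^d$ and takes values in $[1,\sqrt n]$. Then $f$ is within a factor $K\cdot\poly(s,\log n)$ of the characteristic exponent of a compound Poisson process, however large $d$ is. The \LevyTower{} therefore achieves this approximation in one pass, with deletions, in $O(\log^2 n)$ bits. A loss polynomial in $s$ is necessary.
\end{itemize}
\end{abstract}

\section{Introduction}

Data sketches come in two old families. The first descends from the work of Alon, Matias, and Szegedy~\cite{AMS} and Indyk~\cite{Indyk}. Its members are \emph{linear}, so they tolerate deletions. The second descends from Flajolet and Martin~\cite{FM}. Its members keep maxima, minima, or bits that never turn off, and they are built for \emph{incremental} streams, which have only insertions. Both families are \emph{mergeable}, because in both the memory states form a commutative monoid.

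Pettie and Wang~\cite{PW} recently showed how to generate moment sketches of both kinds from \Levy{} processes. They also argued informally that the limiting distributions of linear sketches lead back to such processes. This paper proves a converse to their construction, for all mergeable sketches. We begin with the model. Throughout, $\N=\{0,1,\ldots\}$, logarithms are binary, and $|x|$ is the sum of the entries of a non-negative vector $x$.

\begin{definition}[mergeable sketch]\label{def:merge}
Let $U$ be a finite set of \emph{update types}. In an \emph{$s$-bit mergeable sketch}, $s\in\Z_{\geq1}$, a random oracle chooses, independently of the input,
\begin{itemize}
\item a commutative monoid $(S,+,0)$ with at most $2^s$ elements,
\item a distribution $\pi_u$ on $S$ for each $u\in U$, and
\item a function $\out$ that maps states in $S$ to answers.
\end{itemize}
The state starts at $0$, and an update of type $u$ adds to it a fresh sample from $\pi_u$. The sketch has \emph{deterministic updates} if each $\pi_u$ is a point mass, say at $h(u)$. In that case a stream with multiplicity vector $x\in\N^U$ produces the state $h(x)=\sum_u x(u)h(u)$.
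\end{definition}

At finite precision this includes linear sketches, \textsf{PCSA}, \textsf{HyperLogLog}, bottom-$k$ samples, and the \textsf{L\'evy-Min-Sampler} of~\cite{PW}, which uses fresh randomness. It also includes every streaming algorithm whose output, once its coins are fixed, does not depend on the order of the stream (Lemma~\ref{lem:order}). It does not include order-dependent summaries such as Misra-Gries. As is usual for simulation theorems, space means the number of bits retained between updates, and computation is free.

\begin{problem}[$f$-moment estimation in the $\N^d$-turnstile model]\label{prob}
Let $D\subset\N^d\setminus\{0\}$ be finite and non-empty, let $f:D\to[1,R]$, and put $f(0)=0$. An update of type $(v,i)\in[n]\times[d]$ increments coordinate $i$ of $\x(v)$. It is promised that the final vector satisfies $\x\in(D\cup\{0\})^n$, so that $|\x|\leq L=n\max_{z\in D}|z|$. A \emph{$K$-approximation} is an answer that lies in $[f(\x),Kf(\x)]$ with probability at least $2/3$, where $f(\x)=\sum_{v\in[n]}f(\x(v))$.
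\end{problem}

The dimension $d$ may be enormous. For this reason Problem~\ref{prob} contains moment estimation over \emph{any} commutative monoid $M$ with finitely many permitted update values $m_1,\ldots,m_d$: one pulls $f$ back along $z\mapsto\sum_i z_im_i$. (Zeros of $f$ are treated in Remark~\ref{rem:zeros}.) We also consider \emph{strict turnstile} streams, in which earlier updates may be deleted.

Three lines of work explain the structure of small sketches.

\begin{description}
\item[Zero-one laws.] Braverman and Ostrovsky~\cite{BO}, Braverman, Chestnut, Woodruff, and Yang~\cite{BCWY}, and Wang~\cite{Wang} study which functions of \emph{one} variable have tractable moments. Their algorithms keep counters that hold sums of values $\x(v)$. In dimension $d$, a single such counter has $d$ entries.

\item[Sketching versus embedding.] Andoni, Krauthgamer, and Razenshteyn~\cite{AKR}, building on~\cite{AJP}, proved that a \emph{norm} with an $s$-bit, $K$-approximate sketch embeds into $\ell_{1-\epsilon}$ with distortion $O(sK/\epsilon)$. This is the closest dimension-free converse to ours. Its proof goes through two-party communication and uses both subtraction and homogeneity. We have neither, and Section~\ref{sec:two} shows that two-party communication cannot prove our theorem.

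\item[Linear sketches.] Li, Nguyen, and Woodruff~\cite{LNW} showed that turnstile algorithms can be converted into linear sketches. Later work treats strict turnstile streams and multiple passes~\cite{AHLW}, modular updates~\cite{HLY}, and restricted or polynomial-length streams~\cite{KP,JLY}. All of these conversions start from an algorithm whose updates can already be undone. For incremental streams, Feldman et al.~\cite{FMSSS} showed that order-independent algorithms can be made mergeable. We know of no earlier general passage from mergeable to linear.
\end{description}

\subsection{A New Question}

A \Levy{} process on $\R^d$ leads to a sketch whose registers lie in a group. A subordinator leads to a sketch whose registers are idempotent. These are two extreme kinds of commutative monoid. Between them lie saturating counters, quotients of $\N^k$ by arbitrary congruences, and a great many nilpotent monoids with no evident structure. One might expect some of these to estimate new multivariate moments, at least when there are no deletions. Our message is that they do not.

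\begin{center}
\emph{If a moment can be approximated by a small mergeable sketch of any kind,\\ then it can be approximated, within polynomial factors, by simulating a \Levy{} process.}
\end{center}

\paragraph{Roadmap.} The proof passes through linear queries. Section~\ref{sec:intro1} describes the passage from monoids to linear queries, and Section~\ref{sec:intro2} the passage from linear queries to \Levy{} processes. Formal statements follow in Section~\ref{sec:results}.

\subsection{Mergeable Sketches and Linear Queries}\label{sec:intro1}

Suppose we want the state $h(x)$ but may only ask for inner products $\inner{q,x}$. If $S$ is a group, one round of queries suffices. If $S$ is idempotent, we can compute the sum of a random sample and then search for the few elements that the sample fails to absorb, as in Clarkson's algorithm for linear programming~\cite{Clarkson}.

In a general monoid we can neither subtract nor expect to absorb. What we can do is \emph{borrow}. Let $y$ be the sum of a large random sample. It contains, as summands, many copies of any typical small piece of the input. Removing a few of these copies from $y$ simulates subtraction, and as a result the neighborhood of $y$ can be given coordinates in $\Z^s$. Coordinates add, so they can be measured by linear queries. A long list of elements might drive the coordinates so far negative that there is nothing left to borrow. The Steinitz lemma reorders the list so that this never happens, and commutativity says that the order is irrelevant.

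\subsection{Linear Queries and \Levy{} Processes}\label{sec:intro2}

If $f$ is far from every characteristic exponent, then convex duality yields two measures on $D$. Values from $\mu$ are cheap under $f$ and values from $\lambda$ are expensive, yet every character is disturbed at least as much by $\mu$ as by $\lambda$. We feed the sketch a Poisson background of cheap values and plant a few expensive ones. A character that survives the background hardly notices what was planted. After linearization the sketch is a combination of characters, with total weight $2^{\poly(s,\log L)}$. The polynomial method shows that this much weight is not enough to detect the planted values.

\subsection{New Results}\label{sec:results}

A \emph{linear query} to $x\in\N^U$ returns $\inner{q,x}$ for a chosen $q\in\{-1,0,1\}^U$.

\begin{theorem}[linearization, Section~\ref{sec:lin}]\label{thm:lin}
Let $S$ be a commutative monoid with at most $2^s$ elements and let $h:U\to S$, where $|U|=N\geq2$. There is a randomized procedure that, for every $x\in\N^U$, always returns $h(x)$. It uses $O(\log^2N)$ rounds and an expected $O(s^4\log^2N)$ linear queries.
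\end{theorem}

Types with the same image under $h$ can be identified, so one may assume $\log N\leq s$. A round of queries is a pass over a turnstile stream. Only the answers need to be remembered, and they can be computed modulo $2L+1$. Stopping at 100 times the expected number of queries gives the following.

\begin{corollary}[adding deletions]\label{cor:del}
Consider any $s$-bit mergeable sketch with deterministic updates, and a strict turnstile stream whose final vector $x$ has $|x|\leq L$. With probability $99/100$, the exact state $h(x)$ can be computed in $O(\log^2N)$ passes and $O(s^4\log^2N\log(2L))$ bits. Otherwise the algorithm reports failure.
\end{corollary}

No assumption is made about the problem that the sketch solves. For moments, the extra passes can be traded for a loss in accuracy.

\begin{theorem}[completeness of \Levy{} processes, Section~\ref{sec:levy}]\label{thm:levy}
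In Problem~\ref{prob}, let $n\geq\max\{R^2,10^4\}$. If an $s$-bit mergeable sketch $K$-approximates the $f$-moment on incremental streams, then there is a symmetric compound Poisson process on $\R^d$ whose characteristic exponent $\psi$ satisfies
\[
\psi(z)\leq f(z)\leq\Delta\,\psi(z)\quad\text{for all }z\in D,\qquad\text{where }\Delta=O\!\left(K\,s^{18}\log^3L\,\log(2R)\right).
\]
The hidden constant is absolute. In particular, it does not depend on $d$.
\end{theorem}

We have not optimized the exponents. The function $f$ need not be monotone or homogeneous, and nothing is assumed outside $D$. In the other direction, the \LevyTower{} turns such a $\psi$ into an $O(\Delta)$-approximation (Lemma~\ref{lem:tower}). Since linear sketches are mergeable, we obtain a zero-one law in every dimension.

\begin{corollary}[zero-one law]\label{cor:01}
For a family of instances of Problem~\ref{prob} with $R\leq\sqrt n$, $L\leq\poly(n)$, and arbitrary $d$, the following are equivalent.
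\begin{enumerate}
\item A $\polylog(n)$-bit mergeable sketch gives a $\polylog(n)$-approximation on incremental streams.
\item An $O(\log^2n)$-bit linear sketch gives a $\polylog(n)$-approximation on strict turnstile streams.
\item On $D$, the function $f$ is within a $\polylog(n)$ factor of a real characteristic exponent.
\end{enumerate}
\end{corollary}

If $f$ can be sketched for all universe sizes, then any polynomial range $R$ is covered by enlarging $n$ to $R^2$. Our last theorem shows that the extra passes in Corollary~\ref{cor:del} and a polynomial loss in Theorem~\ref{thm:levy} are both unavoidable.

\begin{theorem}[limitations, Section~\ref{sec:limits}]\label{thm:limits}
For every even $n$ and $3\leq R\leq\sqrt n$ there is an instance of Problem~\ref{prob} with $d=n$ and $L=n^2$ that has the following properties. A mergeable sketch with deterministic updates gives a $2$-approximation in $O(R\log n)$ bits. Any real characteristic exponent $\psi$ with $\psi\leq f\leq\Delta\psi$ has $\Delta\geq R/4$. Any one-pass strict turnstile algorithm with approximation factor less than $R$ needs $\Omega(n)$ bits.
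\end{theorem}

\subsection{Organization}

Section~\ref{sec:prelim} collects facts about characteristic exponents and monoids. Section~\ref{sec:lin} constructs the \Linearizer{} and proves Theorem~\ref{thm:lin}, and Section~\ref{sec:levy} proves Theorem~\ref{thm:levy}. In Section~\ref{sec:ex} we prove Theorem~\ref{thm:limits}, compare our method with two-party communication, and specialize it to set-valued data. Section~\ref{sec:concl} ends with two conjectures.

\section{Preliminaries: Characteristic Exponents and Commutative Monoids}\label{sec:prelim}

\subsection{Characteristic Exponents}

The \emph{characteristic exponent} $\psi$ of a \Levy{} process $(X_t)$ on $\R^d$ is defined by $\E e^{i\inner{z,X_t}}=e^{-t\psi(z)}$. By the \LK{} theorem, a real exponent is the sum of a positive semidefinite quadratic form and a mixture of the functions $1-\cos\inner{\theta,z}$. The square root of each of these pieces is even and subadditive, so by Minkowski's inequality
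\begin{equation}\label{eq:tri}
\sqrt{\psi(z\pm z')}\leq\sqrt{\psi(z)}+\sqrt{\psi(z')}.
\end{equation}
Let $\mathcal C$ be the convex cone of finite sums
\[
\psi(z)=\sum_\theta\nu(\theta)\bigl(1-\cos\inner{\theta,z}\bigr),\qquad\theta\in[-\pi,\pi]^d,\quad\nu(\theta)\geq0.
\]
These are exponents of symmetric compound Poisson processes. Laplace exponents need no separate treatment in our statements: if $G$ is one, then $G(|z|)$ is the characteristic exponent of a subordinated Cauchy process on $\R$. See~\cite{BCR} for the general theory on semigroups.

The next lemma is the \LevyTower{} of~\cite{PW}. We repeat the analysis in order to count bits.

\begin{lemma}[\LevyTower{}~\cite{PW}]\label{lem:tower}
If a real characteristic exponent $\psi$ satisfies $\psi\leq f\leq\Delta\psi$ on $D$, then a linear sketch of $O(\log(2L)\log(2nR\Delta))$ bits gives a $1000\Delta$-approximation to the $f$-moment.
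\end{lemma}

\begin{proof}
For every power of two $t\in[1/(nR),10\Delta]$, keep 100 independent copies of the register $C_t=\sum_v\inner{X^{(v)}_t,\x(v)}\bmod2\pi$, where the $X^{(v)}$ are independent processes with exponent $\psi$. Let $Z_t$ be the average of $1-\cos C_t$ over the copies. It has mean $1-e^{-t\psi(\x)}$ and variance at most $1/100$. Round each coordinate of each $X_t^{(v)}$ to a multiple of $2\pi/(400L)$. The registers become integers modulo $400L$, and $Z_t$ changes by less than $0.01$.

Let $t^*$ be the smallest level whose rounded average is at least $0.4$. Return $10\Delta/t^*$, or $0$ if there is no such level. This is correct for $\x=0$. Otherwise $\psi(\x)\in[1/\Delta,nR]$. By Markov's inequality, some level with $t\psi(\x)\leq0.01$ qualifies with probability at most $0.02/0.39$. By Chebyshev's inequality, the level with $t\psi(\x)\in[5,10)$ fails to qualify with probability at most $0.03$. So $0.01<t^*\psi(\x)<10$ with probability at least $0.9$.
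\end{proof}

\subsection{Commutative Monoids}

From now on $S$ is a commutative monoid with at most $2^s$ elements. We say that $a$ \emph{divides} $b$, written $a\mid b$, if $a+e=b$ for some $e\in S$. This relation is transitive and is preserved by adding the same element to both sides.

The following pigeonhole argument is standard. Related notions of breadth govern the quantum query complexity of products in commutative aperiodic monoids; see Lee and Santha~\cite{LS}.

\begin{lemma}\label{lem:ess}
In any finite list of elements of $S$, at most $s$ entries fail to divide the sum of the other entries.
\end{lemma}

\begin{proof}
If $s+1$ entries fail, then two distinct subsets $I,J$ of them have the same sum. Take an entry in $I\setminus J$, swapping the names if necessary. It divides the sum over $I$, which equals the sum over $J$, which divides the sum of the other entries. This is a contradiction.
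\end{proof}

The next lemma is essentially due to Feldman et al.~\cite{FMSSS}.

\begin{lemma}\label{lem:order}
Suppose an $s$-bit streaming algorithm runs on incremental streams of length at most $L$, and for each fixing of its coins the output depends only on the multiset of updates. Then the same outputs are produced by a mergeable sketch with deterministic updates and $s+O(\log(2L))$ bits.
\end{lemma}

\begin{proof}
Fix the coins. Call $x,x'\in\N^U$ equivalent if both have size more than $L$, or if $|x|=|x'|\leq L$ and the outputs on $x+e$ and $x'+e$ agree whenever $|x+e|\leq L$. This is a congruence. Two streams of the same length that reach the same memory state give equivalent multisets, so the quotient monoid has at most $(L+1)2^s+1$ elements.
\end{proof}

We use two classical results as black boxes.

\begin{lemma}[Steinitz lemma; Grinberg and Sevast'yanov~\cite{GS}]\label{lem:steinitz}
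Fix any norm on $\R^s$. A finite list of vectors of norm at most $\rho$ that sums to zero can be ordered so that every partial sum has norm at most $s\rho$.
\end{lemma}

\begin{lemma}[Markov brothers' inequality]\label{lem:markov}
If a real polynomial $p$ of degree at most $w$ satisfies $|p|\leq M$ on an interval of length $\tau$, then $|p'|\leq2w^2M/\tau$ on that interval.
\end{lemma}

\section{The \Linearizer}\label{sec:lin}

\subsection{Charts}

We first say when $y$ contains enough material to borrow from. Sums of elements of a set may use repetitions.

\begin{definition}[buffered set]\label{def:buffer}
A set $B\subseteq S$ is \emph{buffered by} $y\in S$ if it contains $0$, contains every divisor of each of its elements, and there is a $y'\in S$ such that
\begin{enumerate}
\item[(i)] every sum of at most $s$ elements of $B$ divides $y'$, and
\item[(ii)] $y'+a$ divides $y$ whenever $a$ is a sum of at most $s(3s+4)$ elements of $B$.
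\end{enumerate}
\end{definition}

\begin{lemma}[chart lemma]\label{lem:chart}
If $B$ is buffered by $y$, then there is a map $\kappa:B\to\{-1,0,1\}^s$, called a \emph{chart}, with the following property. For all finite lists $(a_i)$ and $(b_j)$ of elements of $B$,
\[
\sum_ia_i\in B\ \text{ and }\ \sum_i\kappa(a_i)=\sum_j\kappa(b_j)\qquad\Longrightarrow\qquad y+\sum_ia_i=y+\sum_jb_j.
\]
\end{lemma}

Neither list is bounded in length, and nothing is assumed about $\sum_jb_j$. The first step of the proof adapts the use of maximal dissociated sets in additive combinatorics~\cite{Chang}. The last step follows the use of the Steinitz lemma in integer programming~\cite{EW}.

\begin{proof}
\emph{Choosing coordinates.} Given $g_1,\ldots,g_j\in B$, write $g_I=\sum_{i\in I}g_i$. Say that $a\in B$ is \emph{spanned} by $g_1,\ldots,g_j$ if
\begin{equation}\label{eq:span}
y'+a+g_I=y'+g_J\qquad\text{for some }I,J\subseteq[j].
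\end{equation}
Choose $g_1,g_2,\ldots\in B$ for as long as possible so that none is spanned by its predecessors.

Suppose $s+1$ elements are chosen. Then $g_I=g_J$ for two distinct sets $I,J\subseteq[s+1]$. Let $j$ be the largest index on which they differ, say $j\in I$, and let $C$ be their common part above $j$. By (i), $g_C+e=y'$ for some $e$. Adding $e$ to both sides of $g_I=g_J$ gives
\[
y'+g_j+g_{I\cap[j-1]}=y'+g_{J\cap[j-1]}.
\]
So $g_j$ was spanned by its predecessors, a contradiction. The process therefore stops with at most $s$ elements, which span all of $B$. Pad the list with zeros to length $s$. For each $a\in B$ fix sets $I,J$ as in (\ref{eq:span}) and put $\kappa(a)=\mathbf 1_J-\mathbf 1_I$. For $a=0$ take $I=J=\emptyset$.

\medskip
\emph{Moving in coordinates.} Let $r=3s+4$. By (ii) we can write $y=y'+e+r(g_1+\cdots+g_s)$ for some $e\in S$. For $p\in\Z^s$ with $\min_ip_i\geq-r$, define
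\[
Y(p)=y'+e+\sum_{i=1}^s(r+p_i)\,g_i,\qquad\text{so that }Y(0)=y.
\]
If $\min_ip_i\geq1-r$, then this expression contains $y'+g_I$ for every $I\subseteq[s]$. Hence (\ref{eq:span}) gives
\begin{equation}\label{eq:move}
Y(p)+a=Y(p+\kappa(a))\qquad\text{for }a\in B\text{ and }\min_ip_i\geq1-r.
\end{equation}
When $a$, $a'$, and $a+a'$ all lie in $B$, call $\delta=\kappa(a+a')-\kappa(a)-\kappa(a')$ a \emph{defect}. We claim that
\begin{equation}\label{eq:defect}
Y(p+\delta)=Y(p)\qquad\text{for every defect }\delta\text{ and }\min_ip_i\geq3-r.
\end{equation}
To see this, let $p'=p-\kappa(a)-\kappa(a')$ and evaluate $Y(p')+a+a'$ in two ways. Applying (\ref{eq:move}) to $a$ and then to $a'$ gives $Y(p)$. Applying it once, to $a+a'$, gives $Y(p+\delta)$.

\medskip
\emph{Reordering.} Let $a=\sum_ia_i\in B$. Every partial sum of $(a_i)$ divides $a$ and so lies in $B$. Telescoping along these partial sums yields defects $\delta_i$ with $\kappa(a)=\sum_i\kappa(a_i)+\sum_i\delta_i$. By hypothesis, then,
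\[
\sum_j\kappa(b_j)+\sum_i\delta_i-\kappa(a)=0.
\]
Each vector in this sum has $\ell_\infty$ norm at most $3$. Order them by Lemma~\ref{lem:steinitz} and delete $-\kappa(a)$. What remains is a walk from $0$ to $\kappa(a)$ that stays within $\ell_\infty$ distance $3s+1=r-3$ of the origin.

Follow the value of $Y$ along this walk. By (\ref{eq:move}), a step $\kappa(b_j)$ adds $b_j$ to it. By (\ref{eq:defect}), a step $\delta_i$ leaves it unchanged. Therefore $y+\sum_jb_j=Y(\kappa(a))$, and this equals $y+a$ by (\ref{eq:move}).
\end{proof}

\subsection{The Procedure}

The \Linearizer{} repeatedly doubles the part of the input whose sum is known. Using a solved random sample to infer most of the remaining input is an idea of Clarkson~\cite{Clarkson}; see also Kane, Lovett, Moran, and Zhang~\cite{KLMZ}.

Let $k$ be the least power of two with $k\geq4s(3s+4)$. If $N\leq k$, simply query every entry of $x$. Otherwise add dummy types of multiplicity zero, so that $|U|$ is $k$ times a power of two and $|U|\leq2N$. Order $U$ uniformly at random and identify it with $\{1,\ldots,|U|\}$. For an interval $J$ of positions, write $\sigma(J)=\sum_{u\in J}x(u)h(u)$.

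\begin{definition}[\Linearizer]
Query $x(1),\ldots,x(k)$, and then run phases $t=k,2k,4k,\ldots,|U|/2$. At the start of phase $t$ the prefix sums $y_j=\sigma((0,jt/k])$ are known for $0\leq j\leq k$. The phase consists of three steps.
\begin{description}
\item[Chart.] Say that $a\in S$ \emph{fits} step $j\in[k]$ if $y_{j-1}+a\mid y_j$. Let $B$ be the set of elements that fit all but at most $k/4$ steps. Let $y=y_k$, and take a chart $\kappa$ for $B$ and $y$ (Lemma~\ref{lem:buffered}).

\item[Refine.] Partition $(t,2t]$ into $k$ \emph{cells} of length $t/k$ and declare them active. In each round, treat every active interval $J$ as follows. If $J=\{u\}$, query $x(u)$ and \emph{settle} $J$ with \emph{proxy} $\sigma(J)$. Otherwise use $s+1$ queries to obtain
\[
m_J=\sum_{u\in J:\,h(u)\notin B}x(u)\qquad\text{and}\qquad\kappa_J=\sum_{u\in J:\,h(u)\in B}x(u)\,\kappa(h(u))\in\Z^s.
\]
If $m_J=0$ and some list $(a_i)$ in $B$ has $\sum_ia_i\in B$ and $\sum_i\kappa(a_i)=\kappa_J$, settle $J$ with proxy $\sum_ia_i$. If not, \emph{split} $J$: its two halves are active in the next round.

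\item[Extend.] When no interval is active, compute $\sigma((0,p])$ for each right endpoint $p$ of a cell, by adding to $y$ the proxies of the settled intervals inside $(t,p]$.
\end{description}
After the last phase, return $\sigma((0,|U|])$.
\end{definition}

\subsection{Analysis of the \Linearizer}

\begin{lemma}\label{lem:buffered}
In every phase, $B$ is buffered by $y$.
\end{lemma}

\begin{proof}
The element $0$ fits every step, and a divisor of $a$ fits every step that $a$ fits. Let $y'=y_{k/2}$. Each element of $B$ fits at least $k/4$ of the first $k/2$ steps and at least $k/4$ of the last $k/2$ steps. So any list of at most $k/4$ elements of $B$ can be assigned greedily to distinct steps that they fit, all within whichever half we choose. Assign $0$ to the unused steps of that half.

If $b\mid y_{j-1}$ and $a$ fits step $j$, then $b+a\mid y_j$. Induction over the first half, starting from $b=0$, gives (i). Induction over the second half, starting from $b=y'$, gives (ii), since $k/4\geq s(3s+4)$.
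\end{proof}

\begin{lemma}\label{lem:sound}
If $J$ is settled with proxy $a$, then $y+a=y+\sigma(J)$. If $J$ is split, then $\sigma(J)\notin B$.
\end{lemma}

\begin{proof}
Singletons are never split and their proxies are exact, so let $|J|\geq2$. Let $(b_j)$ be the list that contains $x(u)$ copies of $h(u)$ for each $u\in J$. Its sum is $\sigma(J)$. If $J$ is settled, then $m_J=0$. Since $x$ is non-negative, every $b_j$ lies in $B$ and $\sum_j\kappa(b_j)=\kappa_J$, so Lemma~\ref{lem:chart} gives the first claim.

If $\sigma(J)\in B$, then every $b_j$ lies in $B$ because it divides $\sigma(J)$. Thus $m_J=0$, and the list $(b_j)$ itself qualifies as $(a_i)$. So $J$ is not split.
\end{proof}

\begin{lemma}\label{lem:rare}
Fix a phase $t$ and an interval $J\subseteq(t,2t]$ whose length $b$ is a power of two with $b\leq t/k$. Then $\pr(\sigma(J)\notin B)\leq4skb/t$.
\end{lemma}

\begin{proof}
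Fix a step $j$, and cut $I=((j-1)t/k,\,jt/k]$ into $\ell=t/(kb)$ intervals of length $b$. Because the ordering of $U$ is uniformly random, the sums of these intervals together with $\sigma(J)$ form an exchangeable list of length $\ell+1$. By Lemma~\ref{lem:ess}, the probability that $\sigma(J)$ does not divide $\sigma(I)$ is at most $s/(\ell+1)\leq skb/t$.

If $\sigma(J)\mid\sigma(I)$, then $\sigma(J)$ fits step $j$, because $y_j=y_{j-1}+\sigma(I)$. So the expected number of steps that $\sigma(J)$ does not fit is at most $k\cdot skb/t$. Markov's inequality at the threshold $k/4$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
The settled intervals partition each cell. In a sum that contains $y$, Lemma~\ref{lem:sound} lets us replace the terms $\sigma(J)$ by their proxies, one at a time. Hence the \textbf{Extend} step is correct. It supplies the prefix sums needed in the next phase, and by induction the final answer is always $h(x)$.

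There are $O(\log N)$ phases, each with $O(\log N)$ rounds. In a given round all active intervals have the same length $b$, and they are among $t/b$ fixed candidates. By Lemmas~\ref{lem:sound} and~\ref{lem:rare}, the expected number that are split is at most $4sk$. So every round has at most $8sk$ active intervals in expectation, and makes an expected $O(s^2k)=O(s^4)$ queries.
\end{proof}

\section{From Mergeable Sketches to \Levy{} Processes}\label{sec:levy}

\subsection{Sketches as Combinations of Characters}

For a complex vector $\chi$ indexed by $U$ and $x\in\N^U$, write $\chi^x=\prod_u\chi_u^{x(u)}$, with $0^0=1$. Say that $F:\N^U\to[0,1]$ has \emph{weight at most $W$} if it is a finite sum
\[
F(x)=\sum_\chi a_\chi\,\chi^x,\qquad\text{where every }|\chi_u|\leq1\text{ and }\sum_\chi|a_\chi|\leq W.
\]
The next lemma applies to all mergeable sketches, including those with fresh randomness.

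\begin{lemma}\label{lem:weight}
Let $L\geq2$. Consider an $s$-bit mergeable sketch that accepts or rejects, and let $P(x)$ be its acceptance probability. There are an integer $w=O(s^6\log L)$ and a random function $F:\N^U\to[0,1]$, always of weight at most $2^w$, such that $|\E F(x)-P(x)|\leq0.01$ whenever $|x|\leq L$.
\end{lemma}

\begin{proof}
Fix the oracle. Let $H\in\N^S$ be the histogram of the samples that were added to the state, so $|H|=|x|$. We may assume $|S|\geq2$. Apply Theorem~\ref{thm:lin} to $H$, with $S$ as the set of types and $h$ the identity. Cut the procedure off after $q=O(s^6)$ queries, where $q$ is 100 times the bound on the expectation.

Let $Q=2L+1$, and replace each answer by its residue modulo $Q$ in $[-L,L]$. This changes nothing when $|H|\leq L$. Reject if the procedure is cut off, or if its answers are inconsistent with every histogram of size at most $L$. Otherwise apply $\out$ to the state that it returns. For each ordering of the types this defines a function $\Phi:\N^S\to\{0,1\}$ on \emph{all} histograms. For each $H$ with $|H|\leq L$, the value $\Phi(H)$ is the decision of the sketch with probability at least $0.99$ over the ordering.

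The function $\Phi$ is computed by a decision tree with at most $Q^q$ leaves. A leaf is defined by congruences $\inner{q_j,H}\equiv b_j\pmod Q$, so its indicator is
\[
\prod_j\frac1Q\sum_{r=0}^{Q-1}e^{2\pi ir(\inner{q_j,H}-b_j)/Q},
\]
which has weight at most $1$. Hence $\Phi$ has weight at most $Q^q\leq2^w$, where $w=\lceil q\log Q\rceil$.

Let $F(x)$ be the expectation of $\Phi(H)$ over the fresh samples. For a character $\omega^H$, independence gives $\E\,\omega^H=\chi^x$, where $\chi_u=\E_{a\sim\pi_u}\omega_a$ has modulus at most $1$. So $F$ also has weight at most $2^w$. Its remaining randomness is the oracle and the ordering.
\end{proof}

\subsection{A Dual Certificate}

For a measure $\mu$ on $D$, write $\mu(f)=\sum_z\mu(z)f(z)$. Passing from non-embeddability to a Poincar\'e inequality by duality is a standard step; compare~\cite{AJP,AKR}.

\begin{lemma}\label{lem:dual}
Let $\Delta\geq1$, and suppose no $\psi\in\mathcal C$ satisfies $\psi\leq f\leq\Delta\psi$ on $D$. Then there are a number $T\in[1,R]$, a finite measure $\mu$ on $D$, and a probability measure $\lambda$ on $\{z\in D:f(z)\geq T\}$ such that
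\begin{align}
\mu(f)&\leq2T\log(2R)/\Delta,\label{eq:cheap}\\
\sum_z\lambda(z)\re(1-\zeta^z)&\leq\sum_z\mu(z)\re(1-\zeta^z)\qquad\text{whenever }|\zeta_1|,\ldots,|\zeta_d|\leq1.\label{eq:poincare}
\end{align}
\end{lemma}

\begin{proof}
In $\R^D$, the cone $\mathcal C$ is disjoint from the box $\{p:f/\Delta\leq p\leq f\}$. So some non-zero linear functional is non-positive on $\mathcal C$ and non-negative on the box. Write it as $\lambda_0-\mu_0$, where $\lambda_0,\mu_0$ are measures with disjoint supports. Evaluate it at the point of the box that equals $f/\Delta$ on the support of $\lambda_0$ and $f$ elsewhere. This gives $\mu_0(f)\leq\lambda_0(f)/\Delta$, and in particular $\lambda_0\neq0$.

There are at most $\log(2R)$ non-empty sets $\{z:T\leq f(z)<2T\}$ with $T$ a power of two. One of them carries at least a $1/\log(2R)$ fraction of $\lambda_0(f)$. Restrict $\lambda_0$ to this set, and divide both the restriction and $\mu_0$ by the mass of the restriction. The resulting $\lambda$ and $\mu$ satisfy (\ref{eq:cheap}).

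When all $|\zeta_i|=1$, the function $z\mapsto\re(1-\zeta^z)$ belongs to $\mathcal C$ and is non-negative, so (\ref{eq:poincare}) holds. The difference of the two sides of (\ref{eq:poincare}) is the real part of a polynomial in $\zeta$. The minimum principle, applied to one variable at a time, extends the inequality to the closed polydisc.
\end{proof}

\subsection{Hiding Values in a Poisson Background}

Fix $\mu,\lambda$ as in Lemma~\ref{lem:dual} and a number $c>0$. For $t\geq0$ define a random input $\x_t$ as follows. Independently for each $v\in[n]$ and $z\in D$, give key $v$ a Poisson number of \emph{background items} $z$ with mean $c\mu(z)/n$, and a Poisson number of \emph{planted items} $z$ with mean $t\lambda(z)/n$. Let $\x_t(v)$ be the sum of the items of key $v$.

The proof of the next lemma is an instance of the polynomial method of Nisan and Szegedy~\cite{NS}.

\begin{lemma}\label{lem:hide}
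Let $w\geq7$ be an integer, let $F:(\N^d)^n\to[0,1]$ have weight at most $2^w$, and let $g(t)=\E F(\x_t)$. If $c\geq10^6w^3$, then $|g(5)-g(0)|\leq0.08$.
\end{lemma}

\begin{proof}
Write each $\chi$ as $(\chi_v)_{v\in[n]}$, where $\chi_v$ has $d$ coordinates. The generating function of the Poisson distribution gives $\E\chi^{\x_t}=e^{-c\alpha_\chi-t\beta_\chi}$, where
\[
\alpha_\chi=\frac1n\sum_{v,z}\mu(z)(1-\chi_v^z)\qquad\text{and}\qquad\beta_\chi=\frac1n\sum_{v,z}\lambda(z)(1-\chi_v^z).
\]
Since $\lambda$ is a probability measure, $1-\beta_\chi$ is an average of points in the unit disc. Thus $|1-\beta_\chi|\leq1$, and with (\ref{eq:poincare}) this gives
\[
|\beta_\chi|^2\leq2\re\beta_\chi\leq2\re\alpha_\chi.
\]
Differentiate $g(t)=\sum_\chi a_\chi e^{-c\alpha_\chi-t\beta_\chi}$ a total of $w$ times. For every $t\geq0$,
\[
|g^{(w)}(t)|\leq2^w\max_{\alpha\geq0}\,(2\alpha)^{w/2}e^{-c\alpha}=2^w\left(\frac{w}{ec}\right)^{w/2}\leq\gamma^w,\qquad\text{where }\gamma=2\sqrt{w/c}\leq\frac1{500w}.
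\]
Let $\tau=w/(2e\gamma)$, which exceeds $5$, and let $p$ be the Taylor polynomial of $g$ at $0$ of degree $w-1$. On $[0,\tau]$,
\[
|g-p|\leq\frac{(\gamma\tau)^w}{w!}\leq\left(\frac{e\gamma\tau}{w}\right)^w=2^{-w}\leq0.01.
\]
Because $F$ takes values in $[0,1]$ on all inputs, so does $g$. Therefore $|p-1/2|\leq0.51$ on $[0,\tau]$, and Lemma~\ref{lem:markov} gives $|p'|\leq1.02w^2/\tau\leq6\gamma w\leq0.012$ there. We conclude that $|g(5)-g(0)|\leq0.02+5\cdot0.012=0.08$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:levy}]
Let $w=O(s^6\log L)$ be the bound from Lemma~\ref{lem:weight}, increased if necessary so that $w\geq7$. Set
\[
c=10^6w^3\qquad\text{and}\qquad\Delta=200\,Kc\log(2R).
\]
Suppose no $\psi\in\mathcal C$ satisfies $\psi\leq f\leq\Delta\psi$, and take $T,\mu,\lambda$ from Lemma~\ref{lem:dual}. By (\ref{eq:cheap}), the expected total $f$-value of the background items is
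\begin{equation}\label{eq:bg}
c\,\mu(f)\leq T/(100K).
\end{equation}
Since $f\geq1$ on $D$, the expected number of items at any $t\leq5$ is some $m\leq R/100+5$. The probability that some key gets two or more items is at most
\[
\frac{m^2}{2n}\leq\frac{R^2/10^4+25}{n}<0.003.
\]
If no key does, then $\x_t$ satisfies the promise of Problem~\ref{prob}, and $|\x_t|\leq L$.

Let the sketch accept when its answer is at least $T$, and apply Lemma~\ref{lem:weight} to obtain $F$. At $t=0$, inequality (\ref{eq:bg}) and Markov's inequality show that the items have total $f$-value less than $T/K$, except with probability $0.01$. A correct answer is then less than $T$. At $t=5$ there is a planted item, except with probability $e^{-5}<0.007$. A correct answer is then at least $T$. Adding up the errors,
\begin{align*}
\E F(\x_0)&\leq1/3+0.01+0.003+0.01<0.36,\\
\E F(\x_5)&\geq2/3-0.01-0.003-0.007>0.64.
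\end{align*}
These expectations include the choice of $F$. So some fixed $F$ of weight at most $2^w$ has $g(5)-g(0)>0.28$, contradicting Lemma~\ref{lem:hide}.
\end{proof}

\begin{remark}\label{rem:zeros}
If $f$ takes values in $[0,R]$, the theorem holds with $f_1=\max\{f,1\}$ in place of $f$ in its conclusion. Apply Lemma~\ref{lem:dual} to $f_1$. Averaging (\ref{eq:poincare}) over the torus gives $1=\lambda(D)\leq\mu(D)\leq\mu(f_1)$, so $T>1$ by (\ref{eq:cheap}) and the choice of $\Delta$. Thus $f=f_1$ on planted items, while $f\leq f_1$ on background items, and the proof goes through unchanged.
\end{remark}

\section{Limitations and Examples}\label{sec:ex}

\subsection{I: Passes and Polynomial Loss Are Necessary}\label{sec:limits}

\begin{proof}[Proof of Theorem~\ref{thm:limits}]
Let $D=\{0,1\}^n\setminus\{0\}$. Put $f(z)=R$ if the largest index in the support of $z$ is odd, and $f(z)=1$ otherwise.

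Among the keys that have been updated, keep the $m=O(R)$ with the smallest hash values, and for each of them keep the largest index seen. This is a mergeable sketch of $O(R\log n)$ bits. It is exact if fewer than $m$ keys are updated. Otherwise its keys are a uniform sample. Since $1\leq f\leq R$, their average $f$-value has relative variance at most $R/m$. The $m$th smallest hash value estimates the number of updated keys in the usual way~\cite{BJKST}. Both estimates are within $1\pm0.1$ with probability $0.9$, so a fixed multiple of their product is a $2$-approximation.

Next, let $e_1,e_2$ be the first two unit vectors. We have $f(e_1)=R$ and $f(e_1+e_2)=f(e_2)=1$. If $\psi\leq f$, then (\ref{eq:tri}) gives $\psi(e_1)\leq4$, so $\Delta\geq R/4$.

For the last claim we reduce from Augmented Index. Alice has bits $b_1,\ldots,b_{n/2}$, and Bob has $j$ together with the bits $b_i$ for $i>j$. For Bob to learn $b_j$, a one-way message must have $\Omega(n)$ bits~\cite{MNSW}. Alice inserts the updates $(1,2i-b_i)$ for all $i$, and Bob deletes those with $i>j$. The moment is then $R$ if $b_j=1$ and $1$ if $b_j=0$.
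\end{proof}

With $R=3$, this is an $O(\log n)$-bit sketch whose state cannot be recovered in one strict turnstile pass with $o(n)$ bits. For general $R$, it shows that the factor $\Delta$ in Theorem~\ref{thm:levy} can be $\Omega(s/\log n)$ when $K=2$.

\subsection{II: Two Parties Do Not Suffice}\label{sec:two}

Let $\Gamma$ be a fixed non-abelian finite group and let $d=3|\Gamma|$. Name the unit vectors $A_a,B_a,C_a$ for $a\in\Gamma$, and let $D$ consist of all vectors $A_a+B_b+C_c$. Put $f=1$ if $c=ab$, and $f=R=\sqrt n$ otherwise. Estimating this moment amounts to checking many products in $\Gamma$ whose entries arrive separately.

Write $E(a,b)=A_a+B_b+C_{ab}$, and choose $a,b$ that do not commute. Then
\[
A_a+B_b+C_{ba}=E(a,1)+E(1,b)+E(b,a)-E(b,1)-E(1,a).
\]
If $\psi\leq f$, then by (\ref{eq:tri}) the left side has $\psi$-value at most $25$, whereas its $f$-value is $R$. So $\Delta\geq R/25$. By Theorem~\ref{thm:levy}, a mergeable sketch with constant approximation factor needs $n^{\Omega(1)}$ bits.

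Now divide the updates arbitrarily between two players. The number of updated keys is a third of the number of updates. A key held entirely by one player can be checked locally. For any other updated key, one player holds two entries and writes down the third entry that would make the product correct, while the other player writes down the single entry that it holds. The number of incorrect products among these keys is the Hamming distance between the two lists. So $O(\log n)$ bits of public-coin communication give a constant approximation, and no two-party reduction can establish Theorem~\ref{thm:levy}.

\subsection{III: Sets and Coverage Functions}

Suppose each key accumulates a \emph{set} $A_v\subseteq[d]$, and repeated updates must be ignored. A \emph{coverage function} has the form $\cov(A)=\sum_{I\subseteq[d]:\,I\cap A\neq\emptyset}w_I$ with $w_I\geq0$. Its moment has a one-register min sketch. Give each pair $(v,I)$ an exponential hash value of rate $w_I$, and on update $(v,i)$ take the minimum with the values of all $(v,I)$ such that $i\in I$. The register is exponential with rate $\sum_v\cov(A_v)$. Theorem~\ref{thm:levy} shows that this construction is also complete.

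\begin{corollary}
Let $f$ map a family of non-empty subsets of $[d]$, each of size at most $r$, into $[1,R]$, and let $n\geq\max\{R^2,10^4\}$. Suppose an $s$-bit mergeable sketch $K$-approximates $\sum_vf(A_v)$ on streams in which each update appears at most $r+1$ times. Then $f$ is within a factor $K\cdot\poly(s,\log(nr))$ of a coverage function.
\end{corollary}

\begin{proof}
Let $Q=r+1$, and let $D$ consist of the vectors with entries at most $Q$ whose support is in the family. Theorem~\ref{thm:levy} gives $\psi\in\mathcal C$, with measure $\nu$, such that $\psi\leq f\leq\Delta\psi$ on $D$. For a set $A$, let $\xi,\xi'$ be independent and uniform in $\{1,\ldots,Q\}^A$, and define
\[
\cov(A)=\E\psi(\xi-\xi')=\sum_\theta\nu(\theta)\Bigl(1-\prod_{i\in A}p(\theta_i)\Bigr),\qquad p(\eta)=\Bigl|\frac1Q\sum_{j=1}^Qe^{ij\eta}\Bigr|^2.
\]
This is a coverage function, because each bracket is the probability that $A$ meets a random set that contains each $i$ independently with probability $1-p(\theta_i)$. By (\ref{eq:tri}), $\cov(A)\leq4f(A)$.

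For $|\eta|\leq\pi/Q$, the inequality $1-\cos u\geq2u^2/\pi^2$ on $[-\pi,\pi]$ gives $1-p(\eta)\geq Q^2\eta^2/40$. For $\pi/Q\leq|\eta|\leq\pi$, we have $p(\eta)\leq(Q\sin\frac{\pi}{2Q})^{-2}\leq1/2$. Hence
\[
1-\prod_{i\in A}p(\theta_i)\geq\frac1{80}\min\Bigl\{1,\,Q^2\sum_{i\in A}\theta_i^2\Bigr\}\geq\frac1{160}\Bigl(1-\cos\sum_{i\in A}\theta_i\Bigr),
\]
where the last step uses Cauchy-Schwarz and $|A|\leq Q^2$. Therefore $f(A)\leq\Delta\psi(\mathbf 1_A)\leq160\Delta\cov(A)$.
\end{proof}

\section{Conclusion}\label{sec:concl}

Every finite commutative monoid can be simulated by a few rounds of linear queries. As a consequence, the moments that small mergeable sketches can approximate to polylogarithmic factors are exactly those that are close to characteristic exponents, in any dimension and with or without deletions. Theorem~\ref{thm:levy} is a statement about coarse approximation, and Theorem~\ref{thm:limits} shows that it has to be: a moment can have a $2$-approximate mergeable sketch and still be far from every characteristic exponent.

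\subsection{Conjectures}

We leave two questions open. The first is the gap between the exponent $18$ in Theorem~\ref{thm:levy} and the exponent $1$ in Theorem~\ref{thm:limits}.

\begin{conjecture}[Linear loss]
Theorem~\ref{thm:levy} holds with $\Delta=Ks\cdot\polylog(L)$.
\end{conjecture}

The second concerns algorithms whose answers depend on the order of the stream. For general promise problems these can be much stronger than one-round mergeable ones~\cite{FMSSS}, and our chart lemma has no counterpart for them. It seems plausible that a sum over many keys leaves them no way to use this advantage.

\begin{conjecture}[Order does not help]
With some $\Delta=K\cdot\poly(s,\log L)$, Theorem~\ref{thm:levy} holds for every one-pass, $s$-bit algorithm on incremental streams.
\end{conjecture}

\begin{thebibliography}{99}\small
\bibitem{AHLW} Y. Ai, W. Hu, Y. Li, and D. P. Woodruff. New characterizations in turnstile streams with applications. \emph{CCC}, 2016.
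\bibitem{AMS} N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. \emph{J. Comput. Syst. Sci.}, 58(1), 1999.
\bibitem{AJP} A. Andoni, T. S. Jayram, and M. P\u{a}tra\c{s}cu. Lower bounds for edit distance and product metrics via Poincar\'e-type inequalities. \emph{SODA}, 2010.
\bibitem{AKR} A. Andoni, R. Krauthgamer, and I. Razenshteyn. Sketching and embedding are equivalent for norms. \emph{SIAM J. Comput.}, 47(3), 2018.
\bibitem{BJKST} Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar, and L. Trevisan. Counting distinct elements in a data stream. \emph{RANDOM}, 2002.
\bibitem{BCR} C. Berg, J. P. R. Christensen, and P. Ressel. \emph{Harmonic Analysis on Semigroups}. Springer, 1984.
\bibitem{BCWY} V. Braverman, S. R. Chestnut, D. P. Woodruff, and L. F. Yang. Streaming space complexity of nearly all functions of one variable on frequency vectors. \emph{PODS}, 2016.
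\bibitem{BO} V. Braverman and R. Ostrovsky. Zero-one frequency laws. \emph{STOC}, 2010.
\bibitem{Chang} M.-C. Chang. A polynomial bound in Freiman's theorem. \emph{Duke Math. J.}, 113(3), 2002.
\bibitem{Clarkson} K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J. ACM}, 42(2), 1995.
\bibitem{EW} F. Eisenbrand and R. Weismantel. Proximity results and faster algorithms for integer programming using the Steinitz lemma. \emph{ACM Trans. Algorithms}, 16(1), 2020.
\bibitem{FMSSS} J. Feldman, S. Muthukrishnan, A. Sidiropoulos, C. Stein, and Z. Svitkina. On distributing symmetric streaming computations. \emph{ACM Trans. Algorithms}, 6(4), 2010. See also arXiv:cs/0611108.
\bibitem{FM} P. Flajolet and G. N. Martin. Probabilistic counting algorithms for data base applications. \emph{J. Comput. Syst. Sci.}, 31(2), 1985.
\bibitem{GS} V. S. Grinberg and S. V. Sevast'yanov. Value of the Steinitz constant. \emph{Funct. Anal. Appl.}, 14(2), 1980.
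\bibitem{HLY} K. Hosseini, S. Lovett, and G. Yaroslavtsev. Optimality of linear sketching under modular updates. \emph{CCC}, 2019.
\bibitem{Indyk} P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. \emph{J. ACM}, 53(3), 2006.
\bibitem{JLY} C. Jiang, Y. Liu, and H. Yu. Turnstile streaming algorithms might (still) as well be linear sketches, for polynomial-length streams. Preprint, 2026.
\bibitem{KP} J. Kallaugher and E. Price. Separations and equivalences between turnstile streaming and linear sketching. \emph{STOC}, 2020.
\bibitem{KLMZ} D. M. Kane, S. Lovett, S. Moran, and J. Zhang. Active classification with comparison queries. \emph{FOCS}, 2017.
\bibitem{LS} T. Lee and M. Santha. The quantum query complexity of the semigroup product problem. arXiv:2609.39974, 2026.
\bibitem{LNW} Y. Li, H. L. Nguyen, and D. P. Woodruff. Turnstile streaming algorithms might as well be linear sketches. \emph{STOC}, 2014.
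\bibitem{MNSW} P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson. On data structures and asymmetric communication complexity. \emph{J. Comput. Syst. Sci.}, 57(1), 1998.
\bibitem{NS} N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. \emph{Comput. Complexity}, 4, 1994.
\bibitem{PW} S. Pettie and D. Wang. A unified construction of streaming sketches via the L\'evy-Khintchine representation theorem. arXiv:2410.17426. Extended abstracts in \emph{SODA} 2025 and \emph{ITCS} 2025.
\bibitem{Wang} D. Wang. Harmonic decomposition in data sketches. \emph{STOC}, 2025. arXiv:2403.15366.
\end{thebibliography}

\end{document}
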